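\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{On the Representation Efficiency of Barlow Twins: \\ A Direct Proof and the Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang \cite{zhang2025optimal} measures the efficiency $\eta$ of a self-supervised representation through the spectrum of an average Fisher Information Matrix (FIM), and states that Barlow Twins attains $\eta=1$ when its cross-correlation matrix is the identity. In this paper, we give a proof of a few lines, directly from the definitions. It shows that every encoder into $\mathbb{R}^d$ has $\eta=\lceil(1-\epsilon)d\rceil/d$, where $\epsilon$ is the spectral threshold. For $\epsilon<1/d$, the theorem therefore holds without its Lipschitz, augmentation and zero-loss hypotheses. For $\epsilon\geq 1/d$, it is vacuously true if the augmentation noise is positive, and false if zero noise is allowed. Since this measure does not depend on the encoder, we also give a short companion result for a Fisher matrix that does.
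\end{abstract}

\section{Introduction}

Self-supervised learning methods must avoid \emph{dimensional collapse} \cite{hua2021feature}, in which a representation varies in only a few of its available directions. Barlow Twins \cite{zbontar2021barlow} does so by penalizing the distance between the identity and the cross-correlation matrix $C$ of two augmented views. To explain its success, Zhang \cite{zhang2025optimal} uses information geometry \cite{amari2000methods} to define a \emph{representation efficiency} $\eta$. The main result of that paper, its Theorem~12, is the implication
\begin{equation}
\label{eq:claim}
C=I \quad\Longrightarrow\quad \eta=1,
\end{equation}
for a Lipschitz encoder under Assumptions \ref{assump:model} and \ref{assump:noise} below.

The original argument, which is the only one we know of, passes from $C$ to the covariance of the representation, and from there to the average FIM. It uses a whitening formula, an isotropy lemma and a spectral expansion based on the Cram\'er--Rao bound. None of these steps is needed. It is enough to compute the FIM of a Gaussian location family and to count equal eigenvalues. The computation is classical, and both ingredients already occur in \cite{zhang2025optimal} (Lemma~3, the comment after Definition~4, and the proof of Theorem~12). Our observation is that they can be joined directly, once the count is corrected.

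The paper makes three contributions:
\begin{enumerate}
\item We prove \eqref{eq:claim} by computing $\eta$ exactly, with no auxiliary lemma or cited result.
\item We determine its exact range of validity. The original statement specifies neither the threshold $\epsilon$ nor whether the noise may vanish. It fails for zero noise with $\epsilon\geq 1/d$, and our proof covers every other case.
\item As a supplement, we treat a data-dependent Fisher matrix. At zero loss this rests on an observation of Tan et al.\ \cite{tan2024information}, and we add a bound for small positive loss.
\end{enumerate}

\section{Theoretical Framework}

The assumptions and definitions are those of \cite{zhang2025optimal}.

\subsection{The Statistical Manifold of Representations}

An encoder is a measurable map $f:\mathcal{X}\to\mathbb{R}^d$, applied to data $x\sim p_{\text{data}}$. Each value $z=f(x)$ indexes a probability distribution.

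\begin{assumption}[Gaussian Representation Model]
\label{assump:model}
The distribution indexed by $z\in\mathbb{R}^d$ is $p(t|z)=\mathcal{N}(t;z,\sigma^2I)$, for a fixed $\sigma>0$.
\end{assumption}

\begin{definition}[Average Fisher Information Matrix]
\label{def:fim}
The FIM at $z$ and its average over the data are
\[
G(z)=\E_{t\sim p(\cdot|z)}\left[\nabla_z\log p(t|z)\,\nabla_z\log p(t|z)^\top\right],
\qquad
\bar G=\E_{x\sim p_{\text{data}}}[G(f(x))].
\]
\end{definition}

\subsection{Representation Efficiency}

Throughout, we fix a threshold $0<\epsilon<1$.

\begin{definition}[Effective Dimension and Efficiency]
\label{def:efficiency}
Let $M\neq0$ be a positive semidefinite matrix with eigenvalues $\lambda_1\geq\dots\geq\lambda_d$. Set
\[
d_{\text{eff}}(M)=\min\left\{k:\frac{\lambda_1+\dots+\lambda_k}{\lambda_1+\dots+\lambda_d}\geq1-\epsilon\right\},
\qquad
\eta(M)=\frac{d_{\text{eff}}(M)}{d}.
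\]
The \emph{representation efficiency} of the encoder is $\eta=\eta(\bar G)$.
\end{definition}

\section{Analysis of Barlow Twins}

\subsection{The Objective and the Noise Model}

Let $z^A,z^B\in\mathbb{R}^d$ be the representations of two views. Their coordinates must have finite positive variance for correlations to be defined. Write $a_i$ and $b_i$ for $z^A_i$ and $z^B_i$ standardized to mean zero and variance one. The cross-correlation matrix and the loss, with weight $\lambda>0$, are
\[
C_{ij}=\E[a_ib_j],
\qquad
\mathcal{L}_{BT}=\sum_i(1-C_{ii})^2+\lambda\sum_{i\neq j}C_{ij}^2 .
\]
The loss vanishes exactly when $C=I$. As in the analysis of \cite{zhang2025optimal}, we take population expectations. Finite batches are discussed after the theorem.

\begin{assumption}[Additive Gaussian Augmentation]
\label{assump:noise}
We have $z^B=z^A+\xi$, where $\xi\sim\mathcal{N}(0,\tau^2I)$ is independent of $z^A$.
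\end{assumption}

The noise level $\tau$ is called $\sigma_\epsilon$ in \cite{zhang2025optimal}.

\subsection{Optimal Efficiency of Barlow Twins}

\begin{theorem}[Exact Representation Efficiency]
\label{thm:main}
Under Assumption \ref{assump:model}, every encoder has
\begin{equation}
\label{eq:exact}
\eta=\frac{\lceil(1-\epsilon)d\rceil}{d}.
\end{equation}
In particular, $\eta=1$ if and only if $\epsilon<1/d$, whatever the value of $C$. If Assumption \ref{assump:noise} also holds with $\tau>0$, then $C\neq I$, so \eqref{eq:claim} holds at every threshold.
\end{theorem}

\begin{proof}
The score is $\nabla_z\log p(t|z)=(t-z)/\sigma^2$, and $t-z\sim\mathcal{N}(0,\sigma^2I)$. Hence $G(z)=\sigma^{-2}I$ for every $z$, and so $\bar G=\sigma^{-2}I$. Its $k$ largest eigenvalues carry the fraction $k/d$ of the trace. The least $k$ with $k/d\geq1-\epsilon$ is $\lceil(1-\epsilon)d\rceil$, which equals $d$ exactly when $\epsilon<1/d$.

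For the last assertion, put $v=\Var(z^A_1)$. Independence gives $C_{11}=v/\sqrt{v(v+\tau^2)}<1$.
\end{proof}

This completes the proof of the main result. The following comments show that no stronger statement is available.

\paragraph{The remaining case is false.}
Theorem \ref{thm:main} gives \eqref{eq:claim} unless $\tau=0$ and $\epsilon\geq1/d$. For any such $d$ and $\epsilon$, take $x\sim\mathcal{N}(0,I_d)$, the Lipschitz encoder $f(x)=x$, and $z^A=z^B=x$. Then $C=I$, but $\eta<1$ by \eqref{eq:exact}. For instance, $d=2$ and $\epsilon=1/2$ give $\eta=1/2$. The proof in \cite{zhang2025optimal} asserts that $d_{\text{eff}}=d$ for all $0<\epsilon<1$. It verifies that $k=d$ satisfies the defining inequality, but not that it is the least such $k$.

\paragraph{The value is optimal at every threshold.}
The $k$ largest eigenvalues of any positive semidefinite $M\neq0$ carry at least the fraction $k/d$ of its trace. Hence $\eta(M)\leq\lceil(1-\epsilon)d\rceil/d$. So \eqref{eq:exact} is always the largest possible efficiency, and for $\epsilon\geq1/d$ no other choice of Fisher matrix could give the value $1$.

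\paragraph{The convention for $C$ does not matter.}
Formula \eqref{eq:exact} does not involve $C$, so only the case $\tau>0$, $\epsilon\geq1/d$ needs attention. Here $d\geq2$. Two other versions of $C$ occur in \cite{zhang2025optimal}.
\begin{itemize}
\item Its Lemma~8 uses $(\Sigma+\tau^2I)^{-1/2}\Sigma(\Sigma+\tau^2I)^{-1/2}$, where $\Sigma=\Cov(z^A)$. The eigenvalues of this matrix are $\nu/(\nu+\tau^2)<1$, with $\nu$ an eigenvalue of $\Sigma$. It is therefore not $I$.
\item For a centered batch of $n$ independent samples, $C$ has rank at most $n-1$, so $C=I$ requires $n-1\geq2$. Also, $C_{11}=1$ requires the first centered noise column to be a multiple of the first centered column of view $A$. Given view $A$, that noise column is a nondegenerate Gaussian vector in a space of dimension $n-1$. Thus $C=I$ has probability zero, and \eqref{eq:claim} holds almost surely.
\end{itemize}

\subsection{Linking the Loss to a Data-Dependent FIM}

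This subsection is not needed for Theorem \ref{thm:main}. It addresses the intended interpretation of \eqref{eq:claim}, namely that the loss prevents collapse. The matrix $\bar G$ cannot express this, because \eqref{eq:exact} holds even for a constant encoder.

Consider instead $R=\E[aa^\top]$, the covariance of the standardized representation. It also has a well-known Fisher interpretation (see, for example, \cite[Appendix~A.1]{cheema2020double}). The linear probe $y\sim\mathcal{N}(w^\top a,\sigma^2)$ has score $(y-w^\top a)a/\sigma^2$ with respect to $w$, so its average FIM is $\sigma^{-2}R$, with efficiency $\eta(R)$.

\begin{proposition}[Efficiency of the Standardized Representation]
\label{prop:probe}
If $C=I$, then $R=I$, and so $\eta(R)=\lceil(1-\epsilon)d\rceil/d$. Under Assumption \ref{assump:noise} with any $\tau\geq0$, if $\mathcal{L}_{BT}<1$, then
\[
\|R-I\|_F\leq\delta:=\sqrt{\frac{\mathcal{L}_{BT}}{\lambda(1-\mathcal{L}_{BT})}},
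\]
and $\eta(R)=1$ whenever $\epsilon<(1-\delta)/d$.
\end{proposition}

\begin{proof}
If $C=I$, then $\E[(a_i-b_i)^2]=2-2C_{ii}=0$ for each $i$. Hence $a=b$ almost surely, and $R=C=I$.

Under Assumption \ref{assump:noise}, we have $\Cov(z^A_i,z^B_j)=\Cov(z^A_i,z^A_j)$. With $v_j=\Var(z^A_j)$ and $c_j=\sqrt{v_j/(v_j+\tau^2)}$, this gives $C_{ij}=R_{ij}c_j$. Put $c=\min_jc_j$ and $S=\sum_{i\neq j}R_{ij}^2=\|R-I\|_F^2$. Then
\[
\mathcal{L}_{BT}\geq(1-c)^2+\lambda Sc^2\geq\frac{\lambda S}{1+\lambda S},
\]
since the quadratic in $c$ is smallest at $c=1/(1+\lambda S)$. Rearranging gives $S\leq\delta^2$, so $\lambda_{\min}(R)\geq1-\delta$. Finally, $\eta(R)=1$ exactly when $k=d-1$ fails the inequality in Definition \ref{def:efficiency}, that is, when $\lambda_{\min}(R)>\epsilon\tr R=\epsilon d$.
\end{proof}

The zero-loss step is not new. Tan et al.\ use it to show that Barlow Twins maximizes a matrix joint entropy \cite[Theorem~4.14 and Appendix~A]{tan2024information}. For positive loss they give dimension-dependent bounds that need no noise model \cite[Lemma~4.2 and Theorem~4.3]{tan2024information}. The benefit of an isotropic covariance for linear probes is studied in \cite[Section~3.1]{balestriero2025lejepa}.

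Unlike the condition $C=I$, the small-loss condition can be met at every noise level. If $z^A\sim\mathcal{N}(0,\gamma I)$, then $\mathcal{L}_{BT}=d\,\bigl(1-\sqrt{\gamma/(\gamma+\tau^2)}\bigr)^2$, which tends to $0$ as $\gamma\to\infty$. Standardization cannot be dropped: when $\tau=0$, every positive diagonal covariance gives $C=I$, however unequal its entries.

\section{Discussion and Conclusion}

The optimal efficiency theorem for Barlow Twins follows from the fact that a Gaussian location family with covariance $\sigma^2I$ has the constant Fisher matrix $\sigma^{-2}I$. Using this fact directly removes Lemma~8, Proposition~9, Lemma~10 and Theorem~11 of \cite{zhang2025optimal} from the argument. It also gives the exact efficiency at every threshold.

\subsection{Limitations and Future Work}

The proof shows that $\eta(\bar G)$ cannot distinguish between encoders or training methods. Proposition \ref{prop:probe} concerns a quantity that can, but its positive-loss bound relies on population moments and on the additive noise model. It also does not show that training reaches a small loss. A finite-batch version of that bound, allowing noise correlated with the representation, would be a natural next step.

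\end{document}
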